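# A Short Proof for Strongly Budget Balanced Auctions in Multi-Sided Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonen and Segal-Halevi (2020) study markets with a single recipe, in which every deal needs a fixed number of agents from each category. Their three theorems give truthful, individually rational and strongly budget balanced auctions whose expected gain-from-trade approaches the optimum as the number $k$ of optimal deals grows.

We derive all three theorems, for the same auctions, from one short argument that measures each agent's value from the final price. For the ascending-prices auction it gives the ratio $1-1/k$ for every recipe, where their analysis gives $(k-1)/(k+1)$. We also show that their external-competition auction for general recipes, which lies outside the three theorems, is not truthful as written, and we repair it.

## 1 Introduction

A market designer would like agents to reveal their values, never to lose by participating, and to trade efficiently without a subsidy. Myerson and Satterthwaite (1983) showed that these goals conflict even with one buyer and one seller.

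McAfee (1992) gives up a little efficiency. His double auction obtains a $1-1/k$ fraction of the optimal gain-from-trade (GFT), where $k$ is the number of optimal deals. Much of this gain may, however, go to the auctioneer. Segal-Halevi, Hassidim and Aumann (2016) obtain the same fraction in expectation with *strong budget balance* (SBB), meaning that the traders' payments sum to zero.

Gonen and Segal-Halevi (2020), henceforth GS, extend this result to deals involving many categories of agents, as in a supply chain. In the numbering of their full version, they show that three auctions are SBB, individually rational (IR), truthful and asymptotically optimal:

| GS | Auction | Agents per category in a deal | Truthfulness | Ratio in their proof |
|---|---|---|---|---|
| Theorem 1 | external competition | one | dominant-strategy | $1-1/k$ |
| Theorem 2 | ascending prices | one | obvious | $1-1/k$ |
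| Theorem 3 | ascending prices | any fixed numbers | obvious | $(k-1)/(k+1)$ |

### 1.1 Our Contribution

The efficiency proofs of GS locate the stopping point relative to the optimal trade, and then follow the optimal traders through a lottery. We compare the auction with an upper bound supplied by its own final prices.

These prices cancel in every deal, so no trade can gain more than the total surplus of the agents who remain in the auction. Each of these surpluses is nonnegative, and each is collected with probability at least $1-1/k$. It therefore does not matter which of the remaining agents belong to an optimal trade.

The result is our Theorem 1. It contains Theorems 2 and 3 of GS, has the ratio $1-1/k$ for every single-recipe market, and drops their assumption of distinct values within a category.

Our Theorem 2 is Theorem 1 of GS. We obtain it by checking that the test for external competition is the stopping rule of the ascending auction. This replaces their appeal to Myerson's characterization, their auxiliary lemma and their three-case calculation of threshold values. Our proofs use no outside results.

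### 1.2 Paper layout

Section 2 fixes the model. Section 3 treats the ascending auction, and Section 4 transfers the result to direct revelation. Section 5 discusses earlier work, and Section 6 gives two further directions.

## 2 Preliminaries

### 2.1 Agents and categories

A finite set of agents is partitioned into categories $N_g$, $g\in G$. The categories have a fixed order that does not depend on the values. The *recipe* is a vector $(r_g)_{g\in G}$ of positive integers. A *procurement-set* (PS) is a set with exactly $r_g$ agents from each category $g$. The largest possible number of disjoint PS is
$$w:=\min_{g\in G}\lfloor |N_g|/r_g\rfloor .$$

Agent $i$ has a private value $v_i\in\mathbb R$. Her utility is $v_i-p$ if she trades at price $p$. Otherwise she pays nothing and has utility $0$. For a seller, both the value and the price are typically negative.

### 2.2 Trades and Gains

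A *trade* is a family of disjoint PS, each of which makes one deal. The GFT of a PS or of a trade is the total value of its agents. We write $\mathrm{OPT}$ for the maximum GFT of a trade, and $k$ for the number of deals in an optimal trade. If several trades are optimal, our bounds hold for the $k$ of any of them.

### 2.3 Truthfulness

An auction is IR if a truthful agent never has negative utility. Both IR and SBB are required for every outcome of the auction's lottery.

A strategy is *obviously dominant* (Li 2017) if, wherever another strategy first departs from it, the worst utility from following it is at least the best utility from departing. Such a strategy is in particular dominant. An auction is *obviously truthful* if truthful play is obviously dominant for every agent.

## 3 General Procurement-Set Recipes

Our running example has recipe $(1,2)$, with buyers ordered before sellers:

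- Buyers: $20, 15, 11, 4$.
- Sellers: $-1,-2,-3,-4,-5,-7,-9,-12$.

Here $w=4$, $k=2$ and $\mathrm{OPT}=25$.

### 3.1 Ascending-prices auction

This auction is due to GS. Each category has a price $p_g$, initially $-\infty$, and a set $A_g$ of *active* agents, initially $N_g$. The *price-sum* is
$$P:=\sum_{g\in G} r_g\,p_g .$$

To *reduce category $g$ to $m$* is to raise $p_g$ continuously for as long as $|A_g|>m$. At each price, starting with the current one, the active agents of $g$ are offered the exit one at a time, in a fixed order. The offers cease when $m$ agents remain. Exits are final, and a run that never ends yields no trade. A *truthful* agent takes the exit exactly when $p_g\ge v_i$.

**Step 1: Initialization.** Reduce each category $g$ to $(w+1)r_g-1$. A category attaining the minimum that defines $w$ is untouched, so $P$ stays at $-\infty$.

**Step 2: Rounds.** For $c=w,w-1,\dots,0$, play *round $c$*: go through the categories in order, reducing each $g$ to $c\,r_g$. As soon as $P$ reaches $0$, go to Step 3. If it never does, there is no trade.

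**Step 3: Lottery.** Let $d:=\min_g\lfloor |A_g|/r_g\rfloor$. Choose $d\,r_g$ agents uniformly at random from each $A_g$. They make $d$ deals, and each pays the price of her category.

GS play round $0$ in the auction of their Theorem 2. In that of their Theorem 3, they declare no trade on reaching round $0$. The proof below covers both. If $P$ reaches $0$ just when an agent would exit, we stop first; the proof is unchanged if she is let out before the lottery.

In the running example, round $4$ does nothing and round $3$ ends at prices $(4,-9)$. In round $2$, buyer $11$ and seller $-7$ exit, and $P$ reaches $0$ at prices $(11,-5.5)$. The two active buyers trade with four of the five active sellers.

### 3.2 Proof of correctness

**Theorem 1.** *For every recipe and every order of the categories, the ascending-prices auction is SBB, IR and obviously truthful. If the agents are truthful and $k\ge1$, its expected GFT is at least $(1-1/k)\,\mathrm{OPT}$.*

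*Proof.* The payments in each deal sum to $P=0$, which gives SBB.

**Individual rationality and truthfulness.** A truthful agent is never active at a price above her value, so her utility is at least $0$ whatever the others do. At her first departure from truthful play, she either exits and gets $0$, or stays at a price $p_g\ge v_i$. In the latter case she gets at most $0$, since prices never fall.

**Gain-from-trade.** Under truthful play, at every moment,
$$v_i\ge p_g\ \text{ for } i\in A_g,\qquad v_i\le p_g\ \text{ for } i\in N_g\setminus A_g. \tag{1}$$
Let $c$ be the last round reached. At its start, $P<0$ and $|A_g|\le(c+1)r_g$ for all $g$.

First, $k\le c+1$. Indeed, a trade with $c+2$ or more deals uses, from each category $g$, at least $r_g$ agents who exited before round $c$. These agents contain a PS, whose GFT is negative by (1) applied at the start of the round. Deleting this PS and regrouping the other agents gives a better trade.

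If $c=0$, then $k\le 1$, and we only need the GFT to be nonnegative. This follows from IR and SBB.

If $c\ge1$, the auction stops in round $c$ with $P=0$ and $c\,r_g\le |A_g|\le(c+1)r_g$ for all $g$. So each agent in $A:=\bigcup_g A_g$ trades with probability at least $c/(c+1)$. For $i\in N_g$, let $u_i:=v_i-p_g$ be her surplus at the final price. Since $P=0$, the GFT of *any* trade is the sum of $u_i$ over its agents. By (1), $u_i\ge0$ inside $A$ and $u_i\le0$ outside $A$. Hence
$$\mathbb E[\mathrm{GFT}]\;\ge\;\frac{c}{c+1}\sum_{i\in A}u_i\;\ge\;\frac{c}{c+1}\,\mathrm{OPT}\;\ge\;\Big(1-\frac1k\Big)\mathrm{OPT}.\qquad\blacksquare$$

In the running example, the active buyers have total surplus $13$ and the active sellers have $12.5$. The prices thus certify $\mathrm{OPT}\le25.5$, and the auction gains $13+\frac45\cdot12.5=23$ in expectation. Seller $-5$ is outside the optimal trade but needs no separate treatment.

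The ratio is tight for this auction, for every $k\ge2$ and every recipe with at least two categories. Take $k\,r_g$ agents in each category, with value $1$ in the last category and $0$ elsewhere. The auction stops in round $k-1$ and makes $k-1$ of the $k$ equally valuable deals.

## 4 Direct Revelation

### 4.1 External-competition auction

In the second auction of GS, the agents report their values. All quantities in its description refer to the reports.

**Step 1: PS construction.** Rank each category from the highest value down. Among tied agents, those offered the exit earlier in Section 3 rank lower. For $1\le j\le w$, let $B_j$ be the PS formed by ranks $(j-1)r_g+1,\dots,j\,r_g$ of each category $g$. The agents of $B_1,\dots,B_s$ start active, where $s$ is chosen as follows.

- In the auction for one agent per category (GS, Section 3.1), $s$ is the number of $B_j$ with nonnegative GFT.
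- In the auction for general recipes (GS, Section 4.1), $s=w$.

At any moment, let $q_g$ be the highest value of an inactive agent of $g$, or $-\infty$ if there is none. Let $Q$ be the *initial* value of $\sum_g r_gq_g$.

**Step 2: Search for competition.** Scan $B_s,\dots,B_1$. Within each PS, take the categories in order, and take each category from its lowest rank up. The current agent $i\in N_g$ has *external competition* if
$$r_gv_i+\sum_{h\ne g}r_hq_h\ \ge\ 0. \tag{2}$$
If (2) fails, make $i$ inactive and continue. If it holds, stop with the prices
$$p_h=q_h\quad(h\neq g),\qquad p_g=-\frac1{r_g}\sum_{h\ne g}r_hq_h .$$
If no agent satisfies (2), there is no trade.

**Step 3: Lottery.** Apply Step 3 of Section 3.1 to the active agents.

In the running example, the scan removes $4,-12,-9,11,-7$. Seller $-5$ satisfies (2), and the prices are again $(11,-5.5)$.

### 4.2 Proof of correctness

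**Lemma 1.** *If $Q<0$, the external-competition auction has the same outcome as the ascending-prices auction (with round $0$) played truthfully according to the reports.*

*Proof.* In the ascending auction, agents leave each category from the lowest rank up, each at a price equal to her value. Through round $s$, the price $p_g$ rises only while the agent of rank $s\,r_g+1$ is active, so it never exceeds the initial $q_g$. Thus $P\le Q<0$, and round $s$ ends with active set $B_1\cup\dots\cup B_s$ and with $p=q$.

From then on, both auctions consider the same agents in the same order. Suppose that $p=q$ and that $i\in N_g$ is next. Raising $p_g$ to $v_i$ would bring $P$ to the left side of (2). If this is negative, both auctions remove $i$, and $p=q$ still holds. Otherwise both stop with $i$ active, at the price $p_g$ that makes $P=0$. They then hold the same lottery. $\blacksquare$

**Theorem 2.** *When $r_g=1$ for all $g$, the external-competition auction is SBB, IR and dominant-strategy truthful. If the reports are truthful and $k\ge1$, its expected GFT is at least $(1-1/k)\,\mathrm{OPT}$.*

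*Proof.* If $s<w$, then $Q=\mathrm{GFT}(B_{s+1})<0$. If $s=w$, a smallest category has no inactive agent, so $Q=-\infty$. Lemma 1 therefore applies to every profile of reports. A false report amounts to a deviation in the ascending auction, so all the claims follow from Theorem 1. $\blacksquare$

*Remark on ties.* GS start from the PS with "positive" GFT. We read this as $\ge0$, as they do when defining competition. Theorem 2 also holds under the strict reading, where the only new case is $Q=0$. In that case $B_1,\dots,B_s$ trade at prices $q$. This is optimal and SBB, and gives a truthful $i\in N_g$ utility $\max(0,v_i-q_g)$. The ascending auction also ends at prices $q$, so it gives her no more. Hence the truth is always at least as good as a report leading to $Q<0$. A report leading to $Q=0$ gives positive utility only if she trades and $v_i>q_g$, and then the true report has the same outcome.

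### 4.3 A correction for general recipes

GS also argue, outside their numbered theorems, that the external-competition auction works for general recipes. Its guarantees of SBB, IR and the ratio $1-1/k$ under truthful reports do hold. For $Q<0$ they follow from Lemma 1 and Theorem 1. For $Q\ge0$, the first agent scanned satisfies (2), and all of $B_1,\dots,B_w$ trade at balanced prices no higher than their values. This trade is optimal, since each $B_j$ has GFT at least $Q$.

Truthfulness, however, can fail when $Q>0$. Take recipe $(1,2)$, buyers $10,9$ and sellers $-1,-2,-3$, with buyers first. Then $w=1$, and buyer $9$ and seller $-3$ start inactive. Buyer $10$ satisfies (2) and trades at price $6$, while buyer $9$ gets nothing. By reporting $11$, buyer $9$ would trade at price $6$ and gain $3$.

It suffices to change the case $Q\ge0$, by simulating the ascending auction (with round $0$) on the reports. By Lemma 1, the repaired auction agrees with the ascending auction on every profile. It therefore has all the properties in Theorem 2, for every recipe.

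## 5 Related Work

The model, both auctions and the theorems reproved here belong to Gonen and Segal-Halevi (2020), who build on the two-sided auction of Segal-Halevi, Hassidim and Aumann (2016). GS describe their two auctions as implementations of the same rule, and support this with examples and simulations. They nevertheless prove truthfulness for each separately. Lemma 1 proves the equivalence under the condition $Q<0$, and Section 4.3 shows that some condition is needed.

Our paragraph on obvious truthfulness is the standard argument of Li (2017), which GS also use. The view of trade reduction as a clock auction goes back to McAfee (1992). Dütting, Talgam-Cohen and Roughgarden (2017) develop it through the deferred-acceptance auctions of Milgrom and Segal (2020).

The inequality $\mathrm{OPT}\le\sum_{i\in A}u_i$ is weak duality, as in the usual proof of the first welfare theorem. Writing GFT as a sum of surpluses at a common price is also familiar in double auctions; see, for example, Segal-Halevi, Hassidim and Aumann (2018). We apply these ideas at the stopping prices of the GS auction. This also justifies the last step in the proof of their Theorem 3, which passes from lower bounds on trading probabilities to a lower bound on GFT. That step needs nonnegative summands, and values, unlike the surpluses of active agents, may be negative.

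Gilor, Gonen and Segal-Halevi published a journal version of GS (2021) and an extension to markets with several recipes (2023). We have seen only the abstracts of these two articles. Our comparisons of proofs and ratios, and the counterexample in Section 4.3, refer to the arXiv version of GS.

## 6 Future Work

### 6.1 Multiple procurement-set recipes

The bound $\mathrm{OPT}\le\sum_{i\in A}u_i$ remains valid with several recipes, provided that (1) holds and every recipe has price-sum zero. The efficiency analysis then reduces to finding a lottery that serves each active agent with high probability. It would be useful to know for which families of recipes ascending prices can always reach such a state.

### 6.2 Transaction costs

If the cost of a deal depends on which agents make it, one price per category need not balance every possible deal. We do not know under which restrictions on the costs a similarly short argument works.
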